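# The cost of classifying hubs in a web graph with a secret society

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider how much of a web graph must be read in order to classify its vertices of high degree. In Cooper's model each of $t$ vertices has $m$ out-edges and is red with probability $p$. The remaining, blue, vertices form a secret society which links only to itself. A crawler knows every degree to within a factor of two, and pays one unit to read the out-edges of a vertex. For fixed $m\ge2$ and $0<p<1$, we show that classifying all vertices of degree at least $D$ costs $t/D^{1+\min(m,1/p)}$ reads, up to a polylogarithmic factor. This holds for $\mathrm{polylog}\,t\le D\le t^{p/(1+p)}/\mathrm{polylog}\,t$. With asymptotically fewer reads, no crawler is appreciably better on these vertices than calling them all blue. If $D$ is a power of $t$ in this range and only $o(\log t)$ rounds of reads are allowed, the optimal exponent of $D$ falls to $1+1/(1+p)$.

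## 1 Introduction

### 1.1 Definition of the problem

Cooper [9] introduced a web graph containing a *secret society*. The members, which are blue, link only to other members. The remaining vertices are red and link to both colours. The colours are hidden and have to be inferred from the links.

His algorithm CLASSIFY is designed to be correct on all blue vertices and on all red vertices above a degree threshold. The threshold in Theorem 1 of [9] is polynomial in the size of the graph, and logarithmic under an extra condition on the parameters. The algorithm reads the entire graph.

We ask how far this cost can be reduced. On the web, the links on a page are learnt by downloading it, and the page does not list the links pointing to it. We therefore count the pages whose out-edges are read. We prove a lower bound for every adaptive algorithm of this kind, and give an algorithm which meets it up to a polylogarithmic factor.

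Community recovery in related growth models was studied by Hajek and Sankagiri [10], who assume known birth times, and by Wang and Xu [14], who do not. Wang and Wang [15] show that in a block preferential attachment model, a degree threshold of logarithmic order is necessary and sufficient for recovering the communities of all hubs. These papers take the whole graph as input. Basu et al. [4] study limited query budgets in the stochastic block model.

Our access model is a directed version of the jump and crawl model of Brautbar and Kearns [7]. Sublinear methods for finding vertices of high degree are given in [2], [5] and [7]. The closest result to ours in form is that of Borgs, Brautbar, Chayes and Teng [6]: in a worst-case graph on $t$ vertices, finding all vertices of PageRank at least $\Delta$ takes $t/\Delta$ queries, up to logarithmic factors. In our problem the vertices of high degree are supplied free of charge, and the whole cost lies in deciding their colours.

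The model of [9] is as follows. The initial graph $G(0)$ is fixed, has out-degree $m$, and contains both colours. At step $r\ge1$ we add vertex $r$, which is red with probability $p$ and blue with probability $q=1-p$. It directs $m$ edges into $G(r-1)$. If $r$ is blue, all their targets are blue. If $r$ is red, each target is independently red with probability $p$. Given its colour, each target is chosen independently, with probability proportional to its total degree in $G(r-1)$.

Let $d(v,r)$ be the total degree of $v$ in $G(r)$, and let $d(v)=d(v,t)$. The degree of a vertex $v$ of colour $A$ is typically about $(t/v)^{\eta_A}$, where
$$\eta_R=\frac{p}{1+p},\qquad \eta_B=\frac{1+p}{2+p}.$$
We note that $\eta_R<1/2<\eta_B$ and $\eta_B/\eta_R>4/3$.

Given a threshold $D=D(t)$, a *hub* is a vertex of degree at least $D$. The *class* of $v$ is the interval $[2^jD,2^{j+1}D)$, $j\in\mathbb Z$, which contains $d(v)$.

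The vertices of $G(t)$ are labelled uniformly at random. A *crawler* is a possibly randomized algorithm which knows $m,p,t$ and the class of every label. In particular, it knows which labels are hubs. It may *read* any label, and then learns the labels of the out-neighbours, and the exact degrees of the vertex and its out-neighbours. Reads are made in *rounds*, and the reads of a round may depend on the answers from all earlier rounds. Computation is free.

Let
$$\kappa=1+\min(m,1/p),$$
and let $N$ be the number of red hubs. Calling every vertex blue mis-classifies exactly $N$ hubs. We write **whp** for "with probability tending to 1 as $t\to\infty$".

**Theorem 1.** *Fix $m\ge2$ and $0<p<1$. There is a constant $K$ such that the following hold whenever $(\log t)^K\le D\le t^{\eta_R}/(\log t)^K$.*

*(i) Any crawler limited to $o(t/D^{\kappa})$ reads **whp** mis-classifies at least $(1-o(1))N$ hubs. Moreover $N=\Omega(t/D^{1+1/p})$ **whp**.*

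*(ii) Fix $\beta$ with $1/(1+p)<\beta\le m$. The same conclusion holds for any crawler limited to $\ell=\ell(t)$ rounds and $o\big((\beta/m)^{\ell}\,t/D^{1+\beta}\big)$ reads.*

*(iii) Algorithm* CRAWL *makes at most $(\log t)^K\,t/D^{\kappa}$ reads in $O(\log t)$ rounds, and **whp** correctly classifies all blue vertices and all red hubs.*

*(iv) The same classification can be achieved **whp** in one round, with at most $(\log t)^K\,t/D^{1+1/(1+p)}$ reads.*

Suppose that $D=t^a$ with $0<a<\eta_R$. There are about $t/D^{1+1/(1+p)}$ hubs. By (iii), they can all be classified with polynomially fewer reads than there are hubs. This saving needs logarithmically many rounds. Indeed, letting $\beta\downarrow1/(1+p)$ in (ii) and using (iv), the optimal cost with $o(\log t)$ rounds is $t/D^{1+1/(1+p)+o(1)}$.

The exponent $\kappa$ changes form at $mp=1$. For $mp\ge1$ the cost is essentially the number of red hubs. For $mp<1$ it is larger, because a red hub can only be reached from its fan-in, which has about $D^{1+m}$ vertices. For example, if $m=2$ and $p=1/4$, there are about $t/D^{9/5}$ hubs and $t/D^5$ red hubs, and the cost is about $t/D^3$.

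The power $K$ is large and we have not tried to reduce it. We do not treat $m=1$, or crawlers which can list in-neighbours or are given all the exact degrees in advance. We do not show that (ii) is tight for intermediate numbers of rounds.

Throughout, $L=\log t$, $r_0=\lceil L^4\rceil$ and $x^*=\max(x,r_0)$. In formulae a vertex or half-edge stands for its birth time, which is $0$ in $G(0)$. The positive constants $c,C$ may change from line to line. An event holds *quite surely* (**qs**) if it fails with probability $O(t^{-j})$ for every fixed $j$.

## 2 Lower bound for an arbitrary crawler

Under the hypotheses of Theorem 1(i) or (ii), we claim that **whp**

(i) almost all red hubs are never seen by the crawler;

(ii) guessing the colours of the unseen hubs gains almost nothing.

### Analysis of an arbitrary crawler

We use the standard description of preferential attachment by copying, in the spirit of [12]. Cut each edge into a *tail*, at its source, and a *head*, at its target. A half-edge has the colour of its vertex and is born when its edge is added.

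The *skeleton* records the colours of all vertices and heads, the out-edges of each vertex being numbered $1,\dots,m$. For use in Section 3, it also marks each edge *open* independently with probability $\pi=\min(1,1/(mp))$. A *candidate* is a red vertex whose first head is red and whose second head is blue.

Let $h_A(r)$ be the number of heads of colour $A$ born at step $r$, and let $b(r)$ be the number of open red heads born at that step. Let $H_A(r)$ be the number of half-edges of colour $A$ in $G(r)$. Given the skeleton, each head of colour $A$ born at step $r\ge1$ chooses a *parent* uniformly from the $H_A(r-1)$ older half-edges of its colour, and attaches to the vertex of that parent. These choices are independent, and they generate exactly the model of Section 1.

Consider the numbers of red vertices, red heads, open red heads and candidates born in steps $1,\dots,r$. The skeleton is *regular* if, for all $r\le t$, each of these is within $L\sqrt r$ of its mean. This holds **qs** by the Hoeffding inequality [11]. From now on we condition on a regular skeleton. All estimates are uniform in its choice.

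The next two lemmas are proved in the Appendix.

**Lemma 1.**

*(i) **Qs**, for each vertex $x$, of colour $A$ say, and all $x^*\le u\le t$,*
$$d(x)\le L^5(t/x^*)^{\eta_A},\tag{1}$$
$$\tfrac12d(x,u)-L^2\le d(x)(u/t)^{\eta_A}\le 2d(x,u)+L^2,\tag{2}$$
*and for all $r_0\le\sigma\le u\le t$,*
$$\sum_{x\le\sigma}d(x,u)\le C\sigma(u/\sigma)^{\eta_B}.\tag{3}$$

*(ii) For red $x\ge r_0$ and $y\ge0$, $\ \mathbf{Pr}\big(d(x)\ge y(t/x)^{\eta_R}\big)\le Ce^{-cy}$.*

*(iii) **Whp**, for each colour $A$, every class $[k,2k)$ with $m/2<k\le t^{\eta_A}/L^5$ contains at least $ctk^{-1/\eta_A}$ vertices of colour $A$.*

Let $\Gamma$ be the digraph whose *nodes* are the red vertices and red heads born after $r_0$. We identify a tail with its vertex. There is an arc from each vertex to each red head on its out-edges, and from each head to its parent, if that parent is a node. Paths between vertices in $\Gamma$ correspond to directed paths between them in $G(t)$.

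We weight the arcs from a vertex to a head in one of two ways.

(a) Every such arc has weight $\beta/m$, for a constant $\beta\ge0$.

(b) Open heads get weight 1 and the others get weight 0. In this case we put $\beta=m\pi=\kappa-1$.

The remaining arcs have weight 1, and the weight of a path is the product of its arc weights. Let $g(x,y)$ be the expected total weight of the paths from $x$ to $y$, with $g(x,x)=1$.

**Lemma 2.** *Let $\gamma=(1+\beta)\eta_R$ and $f(x,y)=x^{\gamma-1}y^{-\gamma}$. If node $x$ is born after node $y$, then $g(x,y)\le Cf(x,y)$. If they are born at the same step, then $g(x,y)\le C$.*

These path sums are of PageRank type. That such sums can outgrow the degree under preferential attachment was shown by Banerjee and Olvera-Cravioto [3].

Let the crawler make at most $Q$ reads, and put $n=t/D^{1/\eta_R}=t/D^{1+1/p}$. In both parts (i) and (ii) of the theorem, $Q=o(t/D^{1/\eta_B})$. Let $\mathcal E$ be the event that (1) and the conclusion of Lemma 1(iii) hold. It holds **whp**, and it implies $N\ge cn$.

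**Step 1: typical red hubs.** Fix a small $\epsilon$, a negative power of 2. Call a red hub $v$ *typical* if $\epsilon n\le v\le n/\epsilon$ and $d(v)<D/\epsilon$. As $n\ge L^{K}$, we have $\epsilon n>r_0$. By Lemma 1(ii), the expected number of other red hubs is at most
$$\epsilon n+|G(0)|+C\sum_{v>n/\epsilon}e^{-c(v/n)^{\eta_R}}+C\sum_{v\ge\epsilon n}e^{-c(v/n)^{\eta_R}/\epsilon}\le C\epsilon n,\tag{4}$$
where $C$ does not depend on $\epsilon$. In particular $\mathbf E N=O(n)$.

**Step 2: what the crawler sees.** A vertex is *seen* if it is read or is an out-neighbour of a vertex which is read. At most $(m+1)Q$ vertices are seen.

Condition on $G=G(t)$ with its colours and birth times, on the class of each label, and on the random bits of the crawler. The labelling is then a uniformly random bijection within each class. The history up to the end of a round is determined by the values of these bijections on the seen labels. Given those values, each unseen label is uniformly distributed over the unseen vertices of its class.

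Call a read a *jump* if its label was unseen at the start of its round. By induction, a vertex seen within $\ell$ rounds can be reached from a jump by a path of at most $\ell$ edges. Let $I(v)$ be the set of vertices, including $v$, which have such a path to $v$.

For a class $\mathcal C$, regarded as a set of vertices,
$$\mathbf{Pr}\big(\text{some jump lands in }I(v)\cap\mathcal C\mid G\big)\le 2(m+1)Q\,\frac{|I(v)\cap\mathcal C|}{|\mathcal C|}.$$
Indeed, if $|\mathcal C|\ge2(m+1)Q$, then at least half of $\mathcal C$ is always unseen, and we take a union bound over the jumps. Otherwise the inequality is trivial.

If $v>r_0$ is red, then all of $I(v)$ is red. On $\mathcal E$ these vertices have degree at most $L^5t^{\eta_R}$, so Lemma 1(iii) with $A=B$ applies to their classes. Thus, on $\mathcal E$,
$$\mathbf{Pr}(v\text{ is seen}\mid G)\le \frac{CQ}{t}\sum_{x\in I(v)}d(x)^{1/\eta_B}.\tag{5}$$
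The factor $d(x)^{1/\eta_B}$ accounts for the crawler's freedom to aim its jumps at vertices of high degree.

**Step 3: few typical hubs are seen.** Assume the hypothesis of (ii), and use weights (a). For $x>v$, the indicator of $x\in I(v)$ is at most $(m/\beta)^\ell$ times the total weight of the paths from $x$ to $v$.

This weight depends only on choices made up to step $x$, whereas $d(x)$ depends only on later choices. Hence they are independent. Lemmas 1(ii) and 2 give
$$\mathbf E\sum_{x\in I(v)}d(x)^{1/\eta_B}\le C\Big(\frac tv\Big)^{\eta_R/\eta_B}+C\Big(\frac m\beta\Big)^{\ell}\sum_{v<x\le t}\frac{x^{\gamma-1}}{v^{\gamma}}\Big(\frac tx\Big)^{\eta_R/\eta_B}\le C\Big(\frac m\beta\Big)^{\ell}\Big(\frac tv\Big)^{\gamma}.$$
The last inequality uses $\gamma-\eta_R/\eta_B=\eta_R\big(\beta-\frac1{1+p}\big)>0$.

Now $(t/n)^\gamma=D^{1+\beta}$. Summing (5) over red $v\in[\epsilon n,n/\epsilon]$, the expected number of typical hubs seen on $\mathcal E$ is at most
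$$C_\epsilon\,n\,\frac Qt\Big(\frac m\beta\Big)^{\ell}D^{1+\beta}=o(n).$$
Taking $\beta=m$, for which $\ell$ is irrelevant, covers part (i) when $mp\le1$. When $mp>1$, the hypothesis of (i) is $Q=o(n)$, so only $o(n)$ vertices are seen at all. In every case, **whp** only $o(n)$ typical hubs are seen.

**Step 4: guessing does not help.** Let $U$ be the set of unseen labels with degree in $[D,D/\epsilon)$ which the crawler declares red. **Whp** $\mathcal E$ holds and $N\le nL$. In that case each of the classes concerned has at least $c_\epsilon t/D^{1/\eta_B}$ unseen vertices. Since $1/\eta_R-1/\eta_B=1/(p(1+p))>1/2$, Step 2 shows that each label of $U$ is red with conditional probability at most
$$C_\epsilon\, nL\,D^{1/\eta_B}/t\le C_\epsilon LD^{-1/2}=o(1).$$

By the Markov inequality, **whp** $U$ contains at least as many blue vertices as red ones. The number of mis-classified hubs is then at least the number of unseen typical hubs. By (4), Step 3 and $N\ge cn$, this is at least $(1-2\sqrt\epsilon)N$ with probability at least $1-C\sqrt\epsilon-o(1)$. As $\epsilon$ is arbitrarily small, Theorem 1(i) and (ii) follow. $\square$

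## 3 Algorithm CRAWL

We claim that, at the end of algorithm CRAWL, **whp**

(i) every red hub is classified red;

(ii) no blue vertex is classified red.

The algorithm rests on an observation used in Step A4 of [9]: the blue out-neighbours of an old red vertex tend to have much higher degree than the vertex itself. We use this twice. It keeps a search inside the red subgraph, in the manner of a focused crawler [8]. It also allows the in-neighbours of a hub to testify to its colour.

Let
$$\delta=\min\big(1/(8m^2),\eta_R\big),\qquad \Lambda=L^{20/\delta^2},$$
and take $K$ large enough that $D\ge\Lambda^{100}$.

An edge $x\to y$ is *short* if $d(y)\le d(x)^{5/4}$. A *witness* for a hub $v$ is an in-neighbour $w$ of $v$ such that $d(w)\ge d(v)/\Lambda^4$ and $w$ has an out-neighbour of degree at least $d(v)^{5/4}$. Reading $w$ reveals every hub for which it is a witness.

**begin-algorithm-CRAWL**

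**A1** Choose $\lceil\Lambda^{26\kappa+2}\,t/D^\kappa\rceil$ *seeds* independently and uniformly from all the vertices.

**A2** From each seed make a separate breadth first search along edges which are both open and short. An edge is marked open with probability $\pi$ when it is first met, and keeps its mark in all searches. Each search reads at most $2\Lambda$ vertices, and goes to depth at most $(m+4)\log_2t$.

**A3** Classify a hub as red if at least $L^5$ of its witnesses have been read. Classify every other vertex as blue.

**end-algorithm-CRAWL**

Running the searches in parallel, one level per round, gives the bounds on reads and rounds in Theorem 1(iii). The algorithm makes no use of the free information about classes.

### Analysis of Algorithm CRAWL

We need to know that degrees and fan-ins are rarely much smaller than expected. The following lemma is proved in the Appendix.

**Lemma 3.** *Let $(X_r)_{u\le r\le v}$ be an adapted non-decreasing sequence of positive integers, with increments at most $2m$. Let $a_r\in[0,1]$ be deterministic, and let $\mathcal D$ be the event that $\mathbf E(X_r-X_{r-1}\mid\text{past})\ge a_rX_{r-1}$ for all $u<r\le v$. Then, for $0<\epsilon<1$,*
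$$\mathbf{Pr}\Big(\mathcal D,\ X_v\le\epsilon\exp\sum_{u<r\le v}a_r\Big)\le C\epsilon^\delta .$$

In this section we use weights (b) unless stated otherwise. Thus $\gamma=\kappa\eta_R\le1$ and $\gamma-\eta_R\ge\delta$. The Appendix also shows that, for $r_0\le u\le v\le t$,
$$\sum_{u<r\le v}\frac{h_A(r)}{H_A(r-1)}=\eta_A\log\frac vu+o(1),\qquad \sum_{u<r\le v}\frac{h_R(r)+mb(r)}{H_R(r-1)}=\gamma\log\frac vu+o(1).\tag{6}$$

Let $S$ be a set of half-edges of one colour in $G(u)$. Its *progeny* from time $u$ consists of $S$ and, recursively, the heads born after $u$ whose parents are in the progeny. By Lemma 3 and (6), the progeny of a single blue half-edge from time $u\ge r_0$ satisfies
$$\mathbf{Pr}\big(\text{size at time }t<(t/u)^{\eta_B}/\Lambda\big)\le C\Lambda^{-\delta}.\tag{7}$$

Besides (1)–(3), the following two properties hold **whp**.

**P1** Every blue vertex born by $r_0$ has degree at least $(t/r_0)^{\eta_B}/\Lambda$. This follows from (7) and a union bound.

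**P2** No path of red vertices born after $r_0$ has more than $(m+4)\log_2t$ edges. Indeed, by Lemma 2 with weights (a) and $\beta=2m$, the sum of $2^{\text{length}}$ over these paths has expectation $O(t^{m+3})$.

By (1), the red hubs lie in the $O(L)$ classes $[k,2k)$ with $D\le k\le L^5t^{\eta_R}$. Fix one such class, and put
$$s=\lfloor t(\Lambda^2/k)^{1/\eta_R}\rfloor,\qquad s'=\lfloor s+s/\Lambda\rfloor,\qquad W=(s,s'],\qquad T=\lfloor t\Lambda^{-24/\eta_R}\rfloor .$$
Then $s\ge\Lambda^3$ and $(T/s)^\gamma\sim(k/\Lambda^{26})^\kappa$. By regularity, $W$ contains at least $cs/\Lambda$ candidates. We shall find the witnesses for this class among them. Write $\phi(z)=(t/z^*)^{\eta_R}$, so that $\phi(z)\ge\Lambda^{24}$ for $z\le T$.

**Step A1.** Form $\Gamma'$ from $\Gamma$ by deleting the arcs of weight 0 and all arcs which leave nodes born in $W$. Thus $\Gamma'$ does not depend on the parents of the red heads born in $W$. Write $x\leadsto y$, and say $x$ *reaches* $y$, if $\Gamma'$ has a path from $x$ to $y$, possibly of length 0. For a vertex $z$, let $d'(z)$ be $m$ plus the number of heads which reach $z$ through heads only. Clearly $d'(z)\le d(z)$.

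Let $w\in W$ be a candidate. A *source* for $w$ is a vertex $x\in(s',T]$ with $x\leadsto w$. The source is *good* if the following hold.

**G1** $x$ reaches at most $\Lambda$ nodes, and $w$ is the only one of them born in $W$.

**G2** If $x$ reaches a vertex $z$, then each blue head born at step $z$ has progeny, from time $z$, of final size at least $(t/z)^{\eta_B}/\Lambda$.

**G3** On every path from $x$ to $w$ in $\Gamma'$, each vertex $z$ has $d'(z)\ge\phi(z)/\Lambda$, and consecutive vertices $z,z'$ satisfy $z\le\Lambda z'$.

Call $w$ *accessible* if it has at least $(T/s)^\gamma/\Lambda$ good sources.

**Lemma 4.** *Each candidate $w\in W$ is accessible with probability $1-O(L^{-8})$.*

**Proof.** We first show that there are many sources. For $r\ge s'$, let $X_r$ be the number of red half-edges of $G(r)$ which reach $w$, where a tail does so if its vertex does. Thus $X_{s'}=m$. Writing $\xi=X_{r-1}/H_R(r-1)$, we have
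$$\mathbf E(X_r-X_{r-1}\mid\text{past})=h_R(r)\xi+m\big(1-(1-\xi)^{b(r)}\big).$$
This lies between $(1-m\xi)(h_R(r)+mb(r))\xi$ and $(h_R(r)+mb(r))\xi$.

By the upper estimate and (6), dividing $X_r$ by a deterministic factor of order $(r/s)^\gamma\le r/s$ gives a supermartingale starting at $m$. By the maximal inequality, the probability that $\xi$ ever exceeds $1/L$ is $O(L/s)$. If it does not, then the event $\mathcal D$ of Lemma 3 holds with
$$a_r=(1-m/L)\,\frac{h_R(r)+mb(r)}{H_R(r-1)}.$$
Taking $\epsilon=\Lambda^{-\delta/2}$, we obtain $X_{\lfloor T/2\rfloor}\ge c\Lambda^{-\delta/2}(T/s)^\gamma$ with probability $1-O(L^{-10})$.

At least $cT$ vertices of $(T/2,T]$ have an open red head. Select one such head at each. These heads independently choose a parent counted by $X_{\lfloor T/2\rfloor}$, each with probability at least $cX_{\lfloor T/2\rfloor}/T$. By the Chernoff bound, with probability $1-O(L^{-10})$,
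$$w\text{ has at least }c\Lambda^{-\delta/2}(T/s)^\gamma\text{ sources.}\tag{8}$$

We next show that few sources are bad. We claim that for each red vertex $x\in(s',T]$,
$$\mathbf{Pr}(x\leadsto w,\ x\text{ is not good})\le CL^2\Lambda^{-\delta}f(x,w).\tag{9}$$
At most $m+1$ nodes are born at each step, $f(x,y)f(y,z)=f(x,z)/y$, and $\gamma\le1$. So Lemma 2 gives
$$\sum_yg(x,y)g(y,w)\le CLf(x,w),\qquad \sum_zg(y,z)\le CL,\tag{10}$$
where the sums are over nodes.

Suppose that $x\leadsto w$ and $x\leadsto z$. Take a path to each, and let $y$ be the last node of the second path which lies on the first. Then there are arc-disjoint paths from $x$ to $y$, from $y$ to $w$ and from $y$ to $z$. A head has at most one out-arc, so these paths use the choices of distinct heads, which are independent. Hence
$$\mathbf{Pr}(x\leadsto w,\ x\leadsto z)\le\sum_yg(x,y)g(y,w)g(y,z).\tag{11}$$
This is the tree-graph argument of Aizenman and Newman [1].

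*Failure of G1.* Let $Z$ be the number of nodes reached by $x$. By (10) and (11),
$$\mathbf E\big(Z\,1\{x\leadsto w\}\big)\le CL^2f(x,w).\tag{12}$$
So the event $Z>\Lambda$ contributes at most $CL^2f(x,w)/\Lambda$ to (9).

If $z\ne w$ is born in $W$, the branching node $y$ in (11) must be born after $s'$, and then $g(y,z)\le C/s$. There are $O(s/\Lambda)$ such nodes $z$. They contribute at most $CLf(x,w)/\Lambda$.

*Failure of G2.* The choices of the blue heads are independent of $\Gamma'$. By (7) and (12), the contribution is at most $CL^2\Lambda^{-\delta}f(x,w)$.

*Failure of G3.* We may assume G1, so every path from $x$ to $w$ has at most $\Lambda$ nodes. Condition on the presence of a given such path $P$, and let $z$ be a vertex of $P$. The heads outside $P$ still choose independently.

Grow the progeny of the tails of $z$ from time $\max(z,s')$, using only heads outside $P$. Its final size is at most $d'(z)$. Omitting the heads of $P$ lowers the first sum in (6) by $O(\Lambda/s)=o(1)$. By Lemma 3, $d'(z)<\phi(z)/\Lambda$ has conditional probability at most $C\Lambda^{-\delta}$. Summing over $P$ and $z$, the contribution is at most
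$$C\Lambda^{-\delta}\sum_zg(x,z)g(z,w)\le CL\Lambda^{-\delta}f(x,w).$$

Now let $z>\Lambda z'$. By Lemma 2 with weights (a) and $\beta=0$, applied to the heads born at step $z$, the expected number of edges $z\to z'$ is at most
$$Cz^{\eta_R-1}(z')^{-\eta_R}\le C\Lambda^{-\delta}f(z,z').$$
Summing over the intermediate vertices as in (10), such edges contribute at most
$$C\Lambda^{-\delta}\sum_{z>z'}g(x,z)f(z,z')g(z',w)\le CL^2\Lambda^{-\delta}f(x,w).$$
This proves (9).

As $\sum_{x\le T}f(x,w)\le C(T/s)^\gamma$, the expected number of bad sources is at most $CL^2\Lambda^{-\delta}(T/s)^\gamma$. The probability that their number exceeds half the bound in (8) is $O(L^2\Lambda^{-\delta/2})=O(L^{-8})$. The remaining half is more than $(T/s)^\gamma/\Lambda$. $\square$

By the Markov inequality and a union bound over the $O(L)$ classes, **whp** at least half the candidates of every $W$ are accessible. An accessible candidate has at least $cD^\kappa/\Lambda^{26\kappa+1}$ good sources. The seeds miss all of these with probability at most $e^{-c\Lambda}$. So **whp** every accessible candidate has a good source among the seeds.

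**Step A2.** Assume (1), P1 and P2. We show that the search from a good source $x$ for $w$ reads $w$.

Let $F$ consist of the vertices reached by $x$, together with the red vertices born by $r_0$. By G1, $|F|\le\Lambda+r_0+|G(0)|<2\Lambda$. We claim that an open short edge out of a vertex $z\in F\setminus\{w\}$ ends in $F$.

By G2 or P1, a blue out-neighbour of $z$ has degree at least
$$\phi(z)^{4/3}/\Lambda\ \ge\ \Lambda\,\phi(z)^{5/4}\ >\ \big(L^5\phi(z)\big)^{5/4}\ \ge\ d(z)^{5/4}.$$
So an edge from $z$ to a blue vertex is not short. For an open edge to a red vertex, there is nothing to prove if $z\le r_0$. Otherwise follow the successive parents of its head. By G1 we meet no head born in $W$. Hence we follow arcs of $\Gamma'$ until we arrive at a vertex reached by $x$, or at a half-edge born by $r_0$. In both cases the edge ends in $F$.

The search therefore stays within $F$ until it reads $w$, and cannot use up its $2\Lambda$ reads first.

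Now take a path from $x$ to $w$ in $\Gamma'$. The corresponding edges $z\to z'$ of $G(t)$ are open. They are also short, since by (1) and G3,
$$d(z')\le L^5\Lambda\,\phi(z)\le\big(\phi(z)/\Lambda\big)^{5/4}\le d(z)^{5/4}.$$
By P2 this path is within the depth limit. So $w$ is read.

**Step A3, red hubs.** Condition on the parents of all heads except the red heads born in $W$. This determines $G(s)$ and the set of accessible candidates. Suppose there are at least $cs/\Lambda$ of these, as holds **whp**. Their first heads still choose their parents independently and uniformly.

Let $v$ be a red vertex with $d(v,s)\ge\Lambda^2/3$. Each of these first heads chooses a half-edge of $v$ in $G(s)$ with probability at least $c\Lambda^2/s$. By the Chernoff bound, **qs** every such $v$ has at least $c\Lambda\ge L^5$ accessible in-neighbours.

Now let $v$ be red with $d(v)\in[k,2k)$. Since $\phi(s)\sim k/\Lambda^2$, inequality (1) forces $v\le s$, and (2) gives $d(v,s)\ge\Lambda^2/3$. An accessible $w$ has $\phi(w)\ge k/(2\Lambda^2)$. By G3,
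$$d(w)\ge k/(2\Lambda^3)\ge d(v)/\Lambda^4.$$
By G2 and $k\ge\Lambda^{100}$, the second edge of $w$ leads to a vertex of degree at least
$$\phi(w)^{4/3}/\Lambda\ge(2k)^{5/4}\ge d(v)^{5/4}.$$
So the accessible in-neighbours of $v$ are witnesses. By Steps A1 and A2 they are all read, and $v$ is classified red.

**Step A3, blue vertices.** We show that **qs** no blue hub has $L^5$ witnesses in the whole graph. Fix a blue vertex $v$ and an integer $k\ge D$, and put
$$\tau=t\,(L^5\Lambda^4/k)^{1/\eta_B},\qquad \sigma=t\,(L^5/k^{5/4})^{1/\eta_B}.$$
Suppose that $d(v)=k$ and (1)–(3) hold. By (1), a witness for $v$ is born by $\tau$. It has one edge to $v$, and a different edge to a vertex $y$ with $y^*\le\sigma$. We may thus assume that $\sigma\ge r_0$.

Let $Y$ count the vertices $w\in(v^*,\tau]$ which have two such edges. Let $p_w$ be the conditional probability, given the choices before step $w$, that $w$ is counted. By (2) and (3),
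$$p_w\le C\,\frac{k(w/t)^{\eta_B}+L^2}{w}\,\min\big\{1,(\sigma/w)^{1-\eta_B}\big\}.$$
Since $\eta_B>1/2$ and $(1-\eta_B)/\eta_B=1/(1+p)>1/2$,
$$\sum_wp_w\le CL^3+Ck\Big(\frac\tau t\Big)^{\eta_B}\Big(\frac\sigma\tau\Big)^{1-\eta_B}\le CL^3+CL^5\Lambda^4k^{-1/8}\le CL^3.$$

Without any assumption on $d(v)$, successive conditioning gives $\mathbf E\exp(Y-2\sum_wp_w)\le1$. Therefore
$$\mathbf{Pr}\Big(Y\ge L^4,\ \sum_wp_w\le CL^3\Big)\le e^{-L^4/2}.$$
A union bound over the $O(t^2)$ pairs $(v,k)$ shows that **qs** each blue hub has at most $L^4+r_0+|G(0)|<L^5$ witnesses. This completes the proof of Theorem 1(iii).

**A crawler with one round.** Replace A1 and A2 by reading every vertex whose class $[k,2k)$ has $2k>D/\Lambda^4$. By (1) there are at most
$$t\,(2L^5\Lambda^4/D)^{1/\eta_B}+|G(0)|$$
such vertices, and $1/\eta_B=1+1/(1+p)$. They include every witness of every hub. We have shown that **whp** the hubs with at least $L^5$ witnesses are exactly the red ones, so A3 is again correct. Theorem 1(iv) follows. $\square$

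## References

[1] M. Aizenman and C. M. Newman, Tree graph inequalities and critical behavior in percolation models, *Journal of Statistical Physics* 36 (1984) 107–143.

[2] K. Avrachenkov, N. Litvak, L. Ostroumova Prokhorenkova and E. Suyargulova, *Quick detection of high-degree entities in large directed networks*, arXiv:1410.0571.

[3] S. Banerjee and M. Olvera-Cravioto, PageRank asymptotics on directed preferential attachment networks, *Annals of Applied Probability* 32 (2022).

[4] S. Basu, M. Mukherjee, L. Oettershagen and S. Thejaswi, *Query-limited community recovery in stochastic block models*, arXiv:2606.02055.

[5] C. Borgs, M. Brautbar, J. Chayes, S. Khanna and B. Lucier, *The power of local information in social networks*, arXiv:1202.6033.

[6] C. Borgs, M. Brautbar, J. Chayes and S.-H. Teng, *Multi-scale matrix sampling and sublinear-time PageRank computation*, arXiv:1202.2771.

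[7] M. Brautbar and M. Kearns, Local algorithms for finding interesting individuals in large networks, *Innovations in Computer Science* (2010) 188–199.

[8] S. Chakrabarti, M. van den Berg and B. Dom, Focused crawling: a new approach to topic-specific Web resource discovery, *Computer Networks* 31 (1999) 1623–1640.

[9] C. Cooper, *Classifying special interest groups in web graphs* (2002).

[10] B. Hajek and S. Sankagiri, *Community recovery in a preferential attachment graph*, arXiv:1801.06818.

[11] W. Hoeffding, Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association* 58 (1963) 13–30.

[12] R. Kumar, P. Raghavan, S. Rajagopalan, D. Sivakumar, A. Tomkins and E. Upfal, Stochastic models for the web graph, *Proceedings of FOCS* (2000).

[13] C. McDiarmid, On the method of bounded differences, *Surveys in Combinatorics* (1989) 148–188.

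[14] J. Wang and M. Xu, *Community detection on a randomly growing network*, arXiv:2606.07447.

[15] Y. Wang and J. Wang, *Consistent hub community detection in ultra-sparse preferential-attachment networks*, arXiv:2612.30402.

## 4 Appendix: Distribution of vertex degree and fan-in

**Growth rates.** Let $\theta_R=mp(1+p)$ and $\theta_B=mq(2+p)$. For a regular skeleton and $r\ge r_0$, we have $H_A(r)=\theta_Ar+O(L\sqrt r)$.

Let $(y_r)$ be a bounded non-negative sequence with partial sums $\mu r+O(L\sqrt r)$, and put $a_r=y_r/H_A(r-1)$. Then $a_r=y_r/(\theta_Ar)+O(Lr^{-3/2})$. For $r_0\le u\le v\le t$, summation by parts and the bound $\sum_{r>u}a_r^2=O(1/u)$ give
$$\sum_{u<r\le v}a_r=\frac\mu{\theta_A}\log\frac vu+O\Big(\frac L{\sqrt u}\Big),\qquad \prod_{u<r\le v}(1+a_r)=(1+o(1))\Big(\frac vu\Big)^{\mu/\theta_A}.\tag{13}$$
The sequences $h_R$, $h_B=m-h_R$ and $b$ have $\mu=mp^2$, $mq(1+p)$ and $mp^2\pi$ respectively. This proves (6).

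**Expected weight of paths (Lemma 2).** The bound for nodes born at the same step is immediate. Fix a node $y$, and let $F(r)$ be the sum of $g(x,y)$ over the red half-edges $x$ born in $(r_0,r]$, tails being identified with their vertices. Then $F(y)\le C$.

A red head born at step $r>y$ has $g$-value $F(r-1)/H_R(r-1)$. Let $\omega_r$ be the total weight of the arcs leaving vertex $r$, with $\omega_r=0$ if $r$ is blue. The $g$-value of a red vertex $r$ is $\omega_rF(r-1)/H_R(r-1)$. Hence
$$F(r)=F(r-1)\Big(1+\frac{h_R(r)+m\omega_r}{H_R(r-1)}\Big).$$
For both choices of weights, (13) applies with $\mu=mp^2(1+\beta)=\gamma\theta_R$. So $F(r)\le C(r/y)^\gamma$, and Lemma 2 follows.

**Concentration of vertex degree (Lemma 1(i) and (ii)).** We adapt the exponential moment recursion in the Appendix of [9]. Condition on $G(u)$, where $u\ge r_0$, and let $S$ be a set of its half-edges of colour $A$. Let $X_r$ be the size at time $r$ of the progeny of $S$ from time $u$. Put $a_r=h_A(r)/H_A(r-1)$ and $P_r=\prod_{u<i\le r}(1+a_i)$. We prove that, for $u\le v\le t$ and $y\ge0$,
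$$\mathbf{Pr}\Big(\big|X_v/P_v-|S|\big|\ge|S|/4+y\Big)\le2\exp\big(-|S|/192-y/24\big).\tag{14}$$

Given the past, $X_r-X_{r-1}$ is $Bin\big(h_A(r),X_{r-1}/H_A(r-1)\big)$. As $e^\xi-1\le\xi+\xi^2$ for $|\xi|\le1$, whenever $|\xi_r|\le1$ we have
$$\mathbf E\,e^{\xi_rX_r}\le\mathbf E\,e^{\xi_{r-1}X_{r-1}},\qquad\text{where }\ \xi_{r-1}=\xi_r(1+a_r+a_r\xi_r).$$
Put $\psi_r=\xi_rP_r$, and start from $\psi_v=\pm\zeta$, where $\zeta=1/24$. Then
$$\psi_{r-1}=\psi_r\Big(1+\frac{a_r\xi_r}{1+a_r}\Big),\qquad \sum_r\frac{a_r}{P_r}=\sum_r\Big(\frac1{P_{r-1}}-\frac1{P_r}\Big)\le1.$$

If $|\psi_i|\le2\zeta$ for all $i\ge r$, then $\sum_{i\ge r}a_i|\xi_i|\le2\zeta$, and so $1-2\zeta\le\psi_{r-1}/\psi_v\le e^{2\zeta}\le1+3\zeta$. By backward induction this holds down to $\psi_u=\xi_u$. Thus
$$\mathbf E\exp(\pm\zeta X_v/P_v)\le\exp\big((\pm\zeta+3\zeta^2)|S|\big),$$
and (14) follows from the Markov inequality.

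By (13), $P_v=(1+o(1))(v/u)^{\eta_A}$. To obtain (2), take $S$ to be the half-edges of $x$ in $G(u)$, and take $y=L^2/2$. Inequality (1) follows from (2) with $u=x^*$, because $d(x,x^*)=O(L^4)$. For (3), apply (14) with the same $y$ to all the half-edges of each colour born by $\sigma$. For Lemma 1(ii), apply (14) to the $m$ tails of $x$.

**Sizes of classes (Lemma 1(iii)).** Fix an integer $i\ge m$ and let $L^5\le u\le t$. We first show that, with probability at least $1-e^{-cu}$, the graph $G(u)$ has at least $cu$ vertices of colour $A$ and degree exactly $i$.

Let $x\in(u/4,u/2]$ have colour $A$. There are at least $cu^{i-m}$ ways to select $i-m$ heads of colour $A$ born in $(u/2,u]$. The probability that they all choose tails of $x$ is at least $(c/u)^{i-m}$. The probability that all other heads born in $(x,u]$ avoid these heads and the tails of $x$ is at least $(1-C/u)^{mu}\ge c$. Different selections give disjoint events, so $\mathbf{Pr}(d(x,u)=i)\ge c$.

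The expected count is therefore at least $cu$. Changing one parent alters the degrees of at most two vertices, so the bounded differences inequality [13] gives the assertion.

Let $J=\max(m,2000)$. A class with $m/2<k\le J$ contains an integer $i\in[m,2J)$, and we apply the assertion with $u=t$.

For $k>J$, put $u=\lfloor t(2J/(3k))^{1/\eta_A}\rfloor\ge L^5$, so that $J(t/u)^{\eta_A}\sim3k/2$. Take $M=\lceil cu\rceil$ vertices of colour $A$ and degree $J$ in $G(u)$. Suppose half of them finish outside $[k,2k)$. Then some $\lceil M/4\rceil$ of them all finish below $k$, or all finish at or above $2k$. For the set $S$ of their half-edges in $G(u)$,
$$\big|X_t/P_t-|S|\big|\ge(1/3-o(1))|S|.$$
By (14) and a union bound, this has probability at most $2^{M+1}e^{-JM/768}\le e^{-M}$. As $M\ge ctk^{-1/\eta_A}$ and $M\ge cL^5$, and there are $O(L)$ classes, Lemma 1(iii) follows.

**Lower bound on growth (Lemma 3).** Let $j=2m$ and $\Sigma=\sum_ra_r$. We may assume that $\log(1/\epsilon)\ge2j$, by enlarging $C$. We may also assume that $\Sigma\ge\log(1/\epsilon)$, since $X_v\ge1$.

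Put $y=\log(1/\epsilon)/(2j)$. Starting at $u$, mark off $j$ consecutive blocks of steps, each having $a_r$-sum in $[y,y+1]$. While the inequality defining $\mathcal D$ holds, $X$ increases at step $r$ with conditional probability at least $a_r/j$. So the probability that $\mathcal D$ holds and some block contains no increase is at most
$$je^{-y/j}=j\epsilon^{1/(8m^2)}.$$

If every block contains an increase, then $X\ge j+1$ after the blocks. For $X>j$ and $0\le\Delta\le j$,
$$\frac1{X+\Delta-j}\le\frac1{X-j}\Big(1-\frac\Delta X\Big).$$
Hence each later step at which the defining inequality holds multiplies the conditional expectation of $1/(X-j)$ by at most $1-a_r$. The blocks use at most $j(y+1)$ of the sum $\Sigma$, so
$$\mathbf E\Big(\frac1{X_v-j}\,;\ \mathcal D,\text{ every block contains an increase}\Big)\le e^{j}\epsilon^{-1/2}e^{-\Sigma}.$$
By the Markov inequality, the probability that these events hold together with $X_v\le\epsilon e^\Sigma$ is at most $e^j\epsilon^{1/2}$. Adding the two bounds proves Lemma 3. $\square$
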